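# DECOMPOSITION OF SUBMODULAR FUNCTIONS ALONG CUTS OF ALL ORDERS

Claude

*Autonomous unpublished manuscript*

Cunningham's unique decomposition theorem for submodular functions uses only cuts of globally minimum order. We extend it to cuts of all orders, allowing every cut that is minimum between two members of a prescribed set of tangles. Every normalized, non-separable submodular function on a finite set then has a minimal decomposition into indecomposable, brittle and semi-brittle functions, unique up to one local operation. Its members are determined up to isomorphism and modular summands, except for one edge weight in each of certain indecomposable members. This exception disappears among minimal decompositions of least total order. Applications to Gomory–Hu cuts and to matroid tangles are given. When the tangles are given by elements, the decomposition can be found in polynomial time.

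## 1. Introduction

Throughout, $f$ is a real-valued submodular function on the subsets of a finite set $E$, with $f(\emptyset)=0$. We write $\bar A$ for $E\setminus A$, and $A+x$, $A-x$ for adding and removing an element. The *order* of $A$, and of the partition $\{A,\bar A\}$, is
$$c(A)=f(A)+f(\bar A)-f(E).$$
The function $c$ is symmetric and submodular. Let $\bar c$ be the least order of a non-empty proper subset of $E$. We always assume that $f$ is *non-separable*, meaning that $\bar c>0$. The general case reduces to this one by direct sums [2, Theorem 6].

Cunningham [2] proved that cutting $f$ along partitions of order $\bar c$ leads to a unique decomposition. His theorem says nothing about higher orders. It leaves intact every 3-connected matroid, and every network whose only minimum cut isolates a vertex. To say which cuts of higher order should be used, we need tangles [16].

A *tangle* is a non-empty family $t$ of subsets of $E$ with two properties. Any three members, not necessarily distinct, have a common element. Further, if $A\in t$ and $c(B)\le c(A)$, then $B\in t$ or $\bar B\in t$. (We list the large sides, and we allow singletons.) The following consequence will be used without comment: if $A,B\in t$, and $C\supseteq A\cap B$ has order at most that of some member of $t$, then $C\in t$.

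A *system* is a pair $(f,\mathcal T)$, where $\mathcal T$ is any set of tangles, called *terminals*. For terminals $s,t$, an *$(s,t)$-cut* is a set $A\in s$ with $\bar A\in t$. The least order of such a cut is $\lambda(s,t)$, taken to be $\infty$ if there is none. A set is *tight* if it is a minimum $(s,t)$-cut for some terminals $s,t$. A *split* is a partition $\{A,\bar A\}$ with $A$ tight and $|A|,|\bar A|\ge2$. Three choices of $\mathcal T$ will serve as illustrations.

**Example 1.** *(Minimum cuts.)* For each $x\in E$, take the terminal $\{A: x\in A,\ c(A)\le\bar c\}$. The splits are those of [2]. We call them *minimum splits*.

**Example 2.** *(Pairwise minimum cuts.)* For each $x$ in a set $U\subseteq E$, take the terminal $\{A:x\in A\}$. The tight sets are the minimum cuts between pairs of elements of $U$, as used by Gomory and Hu [8].

**Example 3.** *(All tangles.)* Let $\mathcal T$ contain every tangle. The tight sets are the separations that distinguish two tangles efficiently.

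The main results, which hold for every system, are stated in Section 2 and applied to networks and matroids in Section 3. Section 4 compares them with earlier work. The proofs are in Section 5, and Section 6 deals with algorithms. We close this section with some standard uncrossing facts (compare [8], [12], [16]).

A terminal $s$ *anchors* $A$ if $A\in s$ and no subset of $A$ belonging to $s$ has smaller order.

**Proposition 4.**

(a) *If $s$ anchors $A$ and $R\in s$, then $c(A\cap R)\ge c(A)$ and $c(A\cup R)\le c(R)$.*

(b) *$A$ is a minimum $(s,t)$-cut if and only if $s$ anchors $A$ and $t$ anchors $\bar A$.*

(c) *If $P$ is tight and $R\subseteq E$, then one of $P\cap R$, $P\setminus R$ has order at least $c(P)$, and one of $R\cup P$, $R\setminus P$ has order at most $c(R)$.*

**Proof.** (a) If $c(A\cap R)<c(A)$, then $A\cap R\in s$, which is impossible. The second inequality follows by submodularity.

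(b) Let $A$ be a minimum $(s,t)$-cut. A subset of $A$ in $s$ of smaller order would also be an $(s,t)$-cut. So $s$ anchors $A$, and likewise $t$ anchors $\bar A$. Conversely, for any $(s,t)$-cut $R$, part (a) gives $c(R)\ge c(A\cup R)=c(\bar A\cap\bar R)\ge c(A)$.

(c) Let $s$ anchor $P$. If both parts of $P$ had smaller order, their complements would lie in $s$ and have no common element with $P$. Now apply submodularity to $P$ and $R$, or to $P$ and $\bar R$. ∎

A set $R$ *divides* $P$ if $P$ meets both $R$ and $\bar R$. By (c), we can *round* $R$ to a set of no larger order that does not divide a given tight set $P$ and agrees with $R$ outside $P$.

Tight sets $Y\subseteq Y'$ are *parallel*, written $Y\parallel Y'$, if they have the same order and no set between them has smaller order.

**Proposition 5.** *Sets $Y\subseteq Y'$ are parallel if and only if both are minimum $(t,s)$-cuts for one pair of terminals $t,s$. In that case, so is every set of the same order between them.*

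**Proof.** If both are minimum $(t,s)$-cuts, then every set between them of no larger order is a $(t,s)$-cut. This proves sufficiency and the last assertion. Conversely, let $t$ anchor $Y$ and let $s$ anchor $\overline{Y'}$. Both $Y$ and $Y'$ are $(t,s)$-cuts. For any $(t,s)$-cut $R$, two applications of Proposition 4(a) give $c(R)\ge c(R\cup Y)\ge c((R\cup Y)\cap Y')\ge c(Y)$. ∎

## 2. Unique decomposition theorems

Let $P$ be a side of a split. As in [2], we *shrink* $P$ to a new element $e$ by putting, for $A\subseteq\bar P$,
$$f'(A)=f(A),\qquad f'(A+e)=f(A\cup P)+f(\bar P)-f(E).$$
We identify subsets of $\bar P+e$ with subsets of $E$ that do not divide $P$. Then $f'$ agrees with $f$ up to a modular function, and orders are unchanged. Each terminal restricts to a tangle of $f'$, and these restrictions are the terminals of the shrunk system.

**Proposition 6.** *For sets that do not divide $P$, being tight and being parallel mean the same in the shrunk system as in the original one.*

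**Proof.** For tightness, it suffices by Proposition 4(b) to show that a set $A$ is anchored in one system exactly when it is anchored in the other. An anchor clearly restricts to an anchor.

Suppose that the restriction of $s$ anchors $A$ but $s$ does not. Then $P\subseteq A$, and some $R\subseteq A$ in $s$ has $c(R)<c(A)$. No subset of $A$ of order less than $c(A)$ that does not divide $P$ belongs to $s$. Hence rounding $R$ must give $R\setminus P$, and $\overline{R\setminus P}\in s$. It follows that $\bar P\notin s$, and therefore $c(P)\ge c(A)$.

Let $r$ anchor $P$. Then $A\in r$, and we claim that $r$ anchors $A$. Otherwise some $R'\subseteq A$ in $r$ has $c(R')<c(A)$. By Proposition 4(a), $c(R'\cup P)<c(A)$, so $\overline{R'\cup P}\in s$. But $R$, $\overline{R\setminus P}$ and $\overline{R'\cup P}$ have no common element, a contradiction.

The assertion about parallel sets now follows by rounding. ∎

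The *corners* of two partitions $\{A,\bar A\}$, $\{B,\bar B\}$ are the four intersections of their sides. The partitions (or the sets $A,B$) *cross* if all corners are non-empty. A *decomposition* is a set $D$ of pairwise non-crossing splits. Its *weight* is the sum of their orders.

In the usual way, the splits in $D$ are the edges of a tree at whose vertices the elements of $E$ are placed. Each vertex determines a partition of $E$ into *branches*. These are the singletons of the elements placed there and the far sides of the incident splits. Shrinking all the non-singleton branches gives a system, called a *member* of $D$. By Proposition 6, the splits of the members are exactly the splits outside $D$ that cross no split in $D$.

A system is *prime* if it has no split. A decomposition is *prime* if all its members are.

Following [2], a function with $|E|\ge4$ is *brittle* if every partition with both sides of size at least two is a minimum split. It is *semi-brittle* if, for some cyclic ordering of $E$, the minimum splits are exactly those partitions of this kind whose sides are intervals. A system is a *flower* if its function is brittle or semi-brittle and every singleton is tight. A decomposition is *standard* if each member is prime or a flower.

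**Theorem 7** (Cunningham [2, Theorems 8 and 9]).

(a) *In Example 1 there is exactly one inclusion-minimal standard decomposition.*

(b) *For $|E|\ge5$, the brittle and semi-brittle functions are the functions $\alpha_1f_1+\alpha_2f_2+\alpha_3f_3+m$, where $m$ is modular and the $\alpha_i$ are non-negative and not all zero. Here $f_1,f_2$ are the rank functions of the uniform matroids of ranks $1$ and $|E|-1$, and $f_3(A)$ counts the vertices incident with $A$ in a polygon with edge set $E$.*

For $|E|=4$ one further generator is needed [2, Theorem 9(b)]. Thus flowers are known explicitly.

At higher orders, a small piece may be attached equally well to the two sides of a cut, and so have no preferred position in the tree. A *square* is a partition $(X,Y,W,Z)$ of $E$ into non-empty sets such that
$$Y\parallel Y\cup W,\qquad Z\parallel Z\cup W,\qquad c(W)\le\min\{c(Y),c(Z)\}.$$
This definition is symmetric in $Y$ and $Z$.

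Suppose that $D$ contains the split $\{Y\cup W,\,X\cup Z\}$. Suppose also that the member $h$ at its $Y\cup W$ end is prime and has $Y$ as a branch, and that the member $g$ at its other end has $Z$ as a branch. Replacing this split by $\{Z\cup W,\,X\cup Y\}$ gives another decomposition. We call the operation a *slide* of $h$ past $g$. Lemma 16 will show that slides are reversible and preserve the properties of being prime and of being standard.

Two decompositions are *equivalent* if they are related by a sequence of slides. A standard decomposition is *minimal* if no decomposition equivalent to it properly contains a standard decomposition.

**Theorem 8.** *Every system has a minimal standard decomposition, and any two are equivalent.*

**Theorem 9.** *Any two prime decompositions of a system are equivalent.*

In Example 1, the decomposition of Theorem 7(a) admits no slide (Lemma 19(c)), so Theorem 8 specializes to Theorem 7(a). We use that special case in the proof. No new highly decomposable functions appear at higher orders.

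We next say what these theorems imply about the members. Two systems are *isomorphic* if a bijection between their domains preserves tight sets and carries one function to the other, up to adding a modular function.

A system with at least three elements is *bipolar*, with *poles* $y\neq z$, if $\{y\}\parallel E-z$ and $c(\{y,z\})\le c(\{y\})$. The member moved by a slide is bipolar, with poles corresponding to $Y$ and $X\cup Z$. Let $\delta_{yz}(A)$ be $1$ if $A$ meets $\{y,z\}$, and $0$ otherwise. Adding $\alpha\delta_{yz}$ to a function amounts to adding an edge $yz$ of weight $\alpha$.

Two systems are *similar* if they are isomorphic, or if both are bipolar primes and some bijection carries poles $y,z$ to poles and one function to the other, up to adding a modular function and a real multiple of $\delta_{yz}$.

Finally, a prime decomposition is *greedy* if it is built by repeatedly choosing a member and cutting it along one of its splits of least order.

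**Theorem 10.** *Let $\mathcal D$ be either the class of prime decompositions or the class of minimal standard decompositions of a system, and let $D,D'\in\mathcal D$.*

(a) *The members of $D$ and $D'$ can be paired so that paired members are similar.*

(b) *If $D$ and $D'$ have least weight in $\mathcal D$, the members can be paired so that paired members are isomorphic.*

(c) *Every greedy decomposition has least weight among the prime decompositions.*

If no member of $D$ is a bipolar prime, then no slide applies, and so $D'=D$.

Two small networks show that the qualifications are needed. In both, orders are cut weights and every vertex gives a terminal, as in Example 2.

First take $K_4$ minus an edge, with unit weights. It has exactly two splits. They cross, they are exchanged by an automorphism, and the network is not a flower. So no rule that respects isomorphism can select a single standard decomposition.

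Next take the cycle $xywz$, with weight $2$ on $xy$ and weight $1$ elsewhere. Its splits are $\{xy,wz\}$ and $\{yw,xz\}$, and each forms a minimal standard decomposition. The first gives members with degrees $(3,3,2)$ and $(2,2,2)$, while the second gives $(3,3,2)$ twice. So "similar" cannot be replaced by "isomorphic" in (a).

## 3. Applications

Call $f$ *totally normalized* if $f(E-x)=f(E)$ for all $x\in E$. Shrinking preserves this property, and two such functions that differ by a modular function are equal. For these functions, therefore, the modular summands in Theorem 10 vanish.

Consider a connected loopless network with positive edge weights, and let $f(A)$ be the weight of the edges with an end in $A$. Then $f$ is totally normalized and $c$ is the cut function. Shrinking is the identification of vertices, with loops deleted and parallel edges merged. The function determines the network, and the brittle or semi-brittle networks are the polygons with equal edge weights [2, Section 3]. Take Example 2 with $U=E$. A network is then prime when every minimum $s$–$t$ cut, for every pair of vertices $s,t$, isolates a vertex.

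**Theorem 11.** *Every connected network with positive weights has a minimal decomposition along pairwise minimum cuts into prime networks and equally weighted polygons, and it is unique up to slides. The members are determined up to isomorphism, except for the weight (possibly zero) of the edge between the poles of each bipolar prime. Among the minimal decompositions of least weight they are determined without exception.* ∎

The non-trivial cuts of any Gomory–Hu tree form a decomposition, which extends to a prime one. By Theorem 10(a), the networks finally obtained are, up to these same edge weights, independent of the tree and of the extension.

Now let $f$ be the rank function of a non-separable matroid with at least two elements. It is totally normalized, so every member of a decomposition is an integer polymatroid.

**Theorem 12.** *Fix any set of tangles of a non-separable matroid with at least two elements. All greedy decompositions relative to these tangles yield the same list of integer polymatroids, up to isomorphism. So do all minimal standard decompositions of least weight.* ∎

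With the terminals of Example 3, this applies to 3-connected matroids and to separations of every order. Primeness here refers to the tangles inherited from the matroid. A member may have further tangles of its own.

## 4. Trees of tangles and flowers

Theorem 7(a) rests on the theory of Cunningham and Edmonds [3], and Fujishige [7] treated the symmetric case. Later work on higher orders has taken three main directions.

The first is the construction of non-crossing tight partitions that distinguish all distinguishable terminals. This is due to Gomory and Hu [8] for vertices and to Robertson and Seymour [16] for tangles. Grohe and Schweitzer [10] and Diestel, Hundertmark and Lemanczyk [4] gave constructions that commute with isomorphisms. Each such theorem produces one decomposition. Theorems 9 and 10 compare all decompositions once they are fully refined.

The second direction describes the cuts of a single order, after identifying cuts that are equivalent in a suitable sense. It includes the connectivity carcass of Dinitz and Vainshtein [5] and the trees of flowers of Oxley, Semple and Whittle [15], Clark and Whittle [1] and Elm [6]. These are the closest precedents for Theorem 8. The word "flower" comes from [15]. The idea of a piece with no fixed position appears in the loose elements of [15] and the stretched units of [5], and slides are a form of it.

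The third direction gives unique pieces for particular low connectivities of graphs, as in the work of Grohe [9] and of Kurkofka and Planken [13]. Our model for a theorem in which the pieces are unique although the cuts are not is Lovász's theorem on tight cut decompositions [14].

As far as we know, no earlier result treats all orders together and determines the member functions themselves. Our theorems do not contain those of [1], [9], [13] and [15], which also deal with separations that need not be tight.

Some restriction of this kind is necessary. Call $A$ *well-linked* (respectively *titanic*) if every partition of $A$ into at most two (respectively three) parts has a part of order at least $c(A)$. Partitions with both sides well-linked, or both titanic, are used for decomposition in [11], [12], [16]. Every split has well-linked sides, by Proposition 4(c). However, Theorem 10(a) fails if either of these classes is used in place of the splits.

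To see this, take four pairs of vertices $V_1,\dots,V_4$, with indices modulo $4$. Join $V_i$ completely to $V_{i+1}$ by unit edges, and put an edge inside each pair, with weights $2,2,3,3$ in turn. Single vertices have order $6$ or $7$. The sets $V_i$ and $V_i\cup V_{i+1}$ have order $8$. All other subsets of $V_i\cup V_{i+1}$ with two or three vertices have order at least $10$.

Hence $V_i\cup V_{i+1}$ is titanic, but none of its subsets of size two or three is well-linked. The two ways of halving the network therefore give members that cannot be cut further. Their degrees are $(6,6,6,6,8)$ and $(7,7,7,7,8)$ in one case, and $(6,6,7,7,8)$ twice in the other. None of these members is bipolar.

## 5. Proofs

We first show that squares account for all crossings.

**Lemma 13.** *If tight sets $A$ and $B$ cross, then their corners form a square $(X,Y,W,Z)$ with $Y\cup W\in\{B,\bar B\}$ and $Z\cup W\in\{A,\bar A\}$.*

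**Proof.** Since $Y$ and $Z$ may be exchanged, we may assume that $c(A)\le c(B)$. Let $B$ be a minimum $(s,t)$-cut and $A$ a minimum $(p,q)$-cut. After complementing $A$ and exchanging $p,q$ if necessary, $A\in s$.

Suppose that $\bar A\in t$. Then $A$ is also a minimum $(s,t)$-cut. By Proposition 4(a), so are $A\cup B$ and $A\cap B$. Take $A\cap B$ and $\bar A\cap\bar B$ as $Y$ and $Z$, in the appropriate order. The other two corners have orders summing to at most $2c(A)$, and we take one of least order as $W$.

Suppose instead that $A\in t$. By Proposition 4(a), both $A\cup B$ and $A\cup\bar B$ have order at most $c(A)$. Thus both corners within $\bar A$ have order at most $c(A)$, and one of them belongs to $q$. Call it $Z$ and the other $W$. By symmetry, assume that $Z=B\setminus A$.

Then $Z$ and $Z\cup W=\bar A$ are minimum $(q,p)$-cuts. The set $Y=A\setminus B$ has order at most $c(A)+c(B)-c(Z)=c(B)$. So $Y$ and $Y\cup W=\bar B$ are minimum $(t,s)$-cuts. ∎

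**Lemma 14.** *Let $(X,Y,W,Z)$ be a square. Let $Y$ and $Y\cup W$ be minimum $(t,s)$-cuts, and let $Z$ and $Z\cup W$ be minimum $(q,p)$-cuts. Let $S\subseteq X$ and $T\subseteq W$.*

(a) *$f(S\cup Y\cup T)=f(S\cup Y)+f(Y\cup T)-f(Y)$, and the same holds for $c$.*

(b) *$\lambda(t,q)\ge c(W)$.*

(c) *$S\cup Y$ is tight if and only if $S\cup Y\cup W$ is tight.*

*Parts* (a) *and* (c) *also hold with $Z$ in place of $Y$.*

**Proof.** (a) We have $c(X\cup Y)=c(Z)=c(X\cup Y\cup W)$ and $c(Y\cup W)=c(Y)$. So the submodular inequality for $c$ is an equality on the pair $X\cup Y$, $Y\cup W$. It is the sum of the inequalities for $f$ on this pair and on the complementary pair, so these too are equalities.

Now $f(S\cup Y\cup T)-f(S\cup Y)-f(Y\cup T)+f(Y)$ is non-positive and non-increasing in both $S$ and $T$. It vanishes for $S=X$, $T=W$, and hence always. The same argument applies to $c$, and to $Z$.

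(b) Suppose that $R$ is a $(t,q)$-cut with $c(R)<c(W)$. We apply Proposition 4(a) three times. Since $t$ anchors $Y\cup W$, the set $R_1=R\cup Y\cup W$ has order at most $c(R)$. Its complement contains $\bar R\cap Z$ and so belongs to $q$. Since $q$ anchors $Z\cup W$, the set $R_2=R_1\setminus(Z\cup W)$ has order at most $c(R)$.

Now $R_2\supseteq Y$, so $R_2\in t$. As $c(R_2)<\lambda(t,s)$, also $R_2\in s$. Since $s$ anchors $X\cup Z$, the set $R_2\cup X\cup Z=\bar W$ has order at most $c(R)$, a contradiction.

(c) By (a), the two sets have the same order $d$. If $d\le c(W)$, both are $(t,q)$-cuts, and both are minimum by (b).

Let $d>c(W)$, and let $S\cup Y$ be a minimum $(u,v)$-cut. Then $\bar W\in u$, and so $\bar W\in v$. Hence $\overline{S\cup Y}\cap\bar W\in v$, and $S\cup Y\cup W$ is a minimum $(u,v)$-cut. For the converse, apply this implication to $(X\setminus S)\cup Z$ and take complements. ∎

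**Lemma 15.** *Let $P\in p$ and $Q\in q$ have order $a=\lambda(p,q)$. Let $H$ be a minimum $(u,v)$-cut with $c(H)>a$ and $P\subseteq H\subseteq\bar Q$. Let $W$ be disjoint from $P$, with $c(W)\le a$. If $W\in u$, then $W$ is tight of order $a$, and $W\in v$. The condition $W\in u$ holds automatically when $\bar Q=P\cup W$.*

**Proof.** Since $c(W)<\lambda(u,v)$, we have $W\in v$. Also $W$ is a $(u,p)$-cut, so it suffices to rule out a $(u,p)$-cut $R$ with $c(R)<a$.

Such an $R$ belongs to $v$, which anchors $\bar H$. Hence $c(R\cup\bar H)<a$. But $R\cup\bar H$ contains $Q$, and its complement contains $\bar R\cap P$. It is therefore a $(q,p)$-cut, a contradiction.

For the last assertion, $\bar Q\supseteq H$ belongs to $u$. Also $\bar P\supseteq\bar H$ belongs to $v$, and hence to $u$. So $W=\bar Q\cap\bar P\in u$. ∎

Next we determine the effect of a slide.

**Lemma 16.** *Let $h$ slide past $g$ using the square $(X,Y,W,Z)$. Let $g'$ and $h'$ be the new members, where $h'$ has $Z$ and $X\cup Y$ as branches. Then $g'$ is isomorphic to $g$, and $h'$ is a bipolar prime. Under the natural bijection, $h$ and $h'$ have the same tight sets, and*
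$$h'=h+\bigl(c(Z)-c(Y)\bigr)\delta_{yz}+m,$$
*where $y,z$ are the poles and $m$ is modular. All other members are unchanged.*

**Proof.** Up to a modular function, a member is $f$ evaluated on unions of branches. We compute with the latter.

Apart from their common branches in $X$, the member $g$ has branches $Y\cup W$ and $Z$, while $g'$ has $Y$ and $Z\cup W$. Match these in the order listed. Put $\mu=f(Y\cup W)-f(Y)$ and $\nu=f(Z\cup W)-f(Z)$. By Lemma 14(a), $g-g'$ takes the value $0$, $\mu$, $-\nu$ or $0$ on a set containing neither, only the first, only the second, or both of these branches. The same lemma gives $\mu-\nu=c(Y\cup W)-c(Y)=0$. So $g-g'$ is modular. Tight sets correspond by Lemma 14(c).

Similarly, match the branches $Y$, $X\cup Z$ of $h$ with the branches $X\cup Y$, $Z$ of $h'$, and call them $y,z$. Then $h'-h$ takes the values $0,\mu',-\nu',0$, where $\mu'=f(X\cup Y)-f(Y)$ and $\nu'=f(X\cup Z)-f(Z)$. Moreover,
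$$\mu'-\nu'=c(X\cup Y)-c(Y)=c(Z)-c(Y).$$
Subtracting $(\mu'-\nu')\delta_{yz}$ leaves the values $0,\nu',-\mu',\nu'-\mu'$, which define a modular function. The definition of a square shows that $y,z$ are poles of $h'$.

It remains to prove that $h'$ is prime. A split of $h'$ with a side contained in $W$ is also a split of $h$. Any other split has a side $Z\cup T$ with $\emptyset\ne T\subsetneq W$, and $c(Z\cup T)\ge c(Z)$.

If equality holds, then $Y\cup(W\setminus T)$ has order $c(Y)$ by Lemma 14(a). It is then tight by Proposition 5, and gives a split of $h$. If $c(Z\cup T)>c(Z)$, apply Lemma 15 with $P=Z$, $\bar Q=Z\cup W$ and $H=Z\cup T$. It shows that $W$ is tight. As $W$ consists of at least two branches, it gives a split of $h$.

Both cases are impossible, so $h'$ is prime. The tight sets of $h$ and $h'$ are thus single branches and their complements, and these correspond. ∎

**Lemma 17.** *Any two pairs of poles of a prime system are related by an automorphism. Consequently, similarity is an equivalence relation.*

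**Proof.** Let $\{y,z\}\ne\{y',z'\}$ be pairs of poles. Choose the notation so that $c(\{y\})\le c(\{y'\})$ and $y'\notin\{y,z\}$. Take terminals $t\ni\{y\}$ and $t'\ni\{y'\}$. Then $\{y,z\}$ is a $(t,t')$-cut. By primeness, a minimum $(t,t')$-cut is $\{y\}$ or $E-y'$, and so has order at least $c(\{y,z\})$. Hence $\{y,z\}$ is tight, which forces $|E|=3$.

All three singletons are now tight and have equal order. Add a modular function to make $f$ totally normalized. Then $f(A)$ depends only on $|A|$, so every permutation is an automorphism. ∎

A *shift* is a sequence of slides, all moving the same member with the same poles, whose net effect does not increase the weight. We say that $D$ *descends* to $D'$ if $D'$ arises from $D$ by a possibly empty sequence of shifts. A slide changes the weight by $c(Z)-c(Y)$. So, by Lemma 16, a shift that preserves the weight preserves every member up to isomorphism.

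**Lemma 18.** *Let $k$ be the least order of a split, and let $(X,Y,W,\{z\})$ be a square with $c(\{z\})=k$. If a prime member $h$ of $D$ has $Y$ and $X+z$ as branches, then a shift takes $D$ to a decomposition containing $\{W+z,\,X\cup Y\}$.*

**Proof.** Let $X+z=Z_0\supset Z_1\supset\dots\supset Z_m=\{z\}$ be the branches containing $z$ at the successive vertices of the tree, from $h$ to the vertex where $z$ is placed. Each $Z_i$ is tight, and $c(Z_i)\ge k\ge c(W)$.

By Lemma 14(c), $Z_i\cup W$ is tight. By Lemma 14(a), for $T\subseteq W$,
$$c(Z_i\cup T)-c(Z_i)=c(T+z)-c(\{z\})\ge0,$$
with equality when $T=W$. Hence $Z_i\parallel Z_i\cup W$. Writing $Y_i=\overline{Z_i\cup W}$, we also have $Y_i\parallel Y_i\cup W$.

Therefore $(Z_{i-1}\setminus Z_i,\,Y_{i-1},\,W,\,Z_i)$ is a square for $i=1,\dots,m$. These squares slide $h$ successively along the path. The net change in weight is $k-c(Y\cup W)\le0$. ∎

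We need a few facts about flowers and minimum splits.

**Lemma 19.**

(a) *In a flower, every terminal with a member of order at least $\bar c$ contains a singleton of order $\bar c$.*

(b) *If all singletons of a system are tight, then all sets of order $\bar c$ are tight. In a flower, these are the only tight sets.*

(c) *No minimum split crosses a split of the decomposition $D^*$ of Theorem 7(a).*

**Proof.** (a) There is a cyclic ordering in which every non-empty proper interval, including each singleton, has order $\bar c$ [2, Section 5]. Take a shortest interval belonging to the terminal. If it had two or more elements, it would be the union of two shorter intervals, and one of them would belong to the terminal.

(b) Let $c(R)=\bar c$, and choose $x\in R$ and $x'\notin R$. Then $R$ is a minimum cut between terminals containing $\{x\}$ and $\{x'\}$. In a flower, suppose that there is a $(u,v)$-cut. By (a), $u$ contains a singleton of order $\bar c$, and this singleton is itself a $(u,v)$-cut.

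(c) In Example 1, any split lies in a prime decomposition. This contains an inclusion-minimal standard decomposition, which must be $D^*$. ∎

The next lemma is the main step.

**Lemma 20.** *Let $D$ be a prime decomposition or a minimal standard decomposition, and let $\{A,\bar A\}$ be a split of least order $k$. Then $D$ descends to a decomposition none of whose splits crosses $A$.*

**Proof.** We use induction on $|E|$. Let $\mathcal R$ be the set of decompositions to which $D$ descends. By Lemma 16, they are all of the same kind as $D$. Suppose that each of them has a split crossing $A$. We make four observations about an arbitrary $D'\in\mathcal R$.

(i) *Let $B$ be a side of a split in $D'$, and let $C\subsetneq B$ be a side of a split of order $k$. Then $D'$ descends to a decomposition with no split crossing $C$. Only splits having a side properly inside $B$ are changed.*

Indeed, these splits form a decomposition of the system obtained by shrinking $\bar B$. By Proposition 6, slides in that system are slides in the original one. So this smaller decomposition is again prime, or minimal standard, and the induction hypothesis applies.

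(ii) *Every split in $D'$ crosses $A$.*

Otherwise, either $\{A,\bar A\}\in D'$, or (i) applies to a side of $\{A,\bar A\}$. Both contradict our supposition.

(iii) *Let $C$ be a tight set of order $k$, with $|C|\ge2$, contained in $A$ or $\bar A$ and crossed by no split in $D'$. Then $C$ is a side of a split of a flower member with $\bar c=k$, and the branches of this member within $C$ are singletons.*

By (ii), $\{C,\bar C\}\notin D'$. So it is a split of a member, which must be a flower, and Lemma 19(b) gives $\bar c=k$. A non-singleton branch within $C$ would contradict (ii). Note that no split in $D'$ divides such a set $C$.

(iv) *Let $C$ be a corner of $A$ and a split in $D'$, and let $C$ be tight of order $k$. Then $C$ does not belong to two terminals $u,v$ with $k<\lambda(u,v)<\infty$.*

Suppose that it does. By (i), (iii) and Lemma 19(a), $u$ contains a singleton $\{x\}\subseteq C$ of order $k$. So does $v$, and then both sides of a $(u,v)$-cut contain $x$, which is absurd.

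**Case 1: some $D'\in\mathcal R$ has a split of order $k$.**

By Lemma 13, there is a square $(X,Y,W,Z)$ in which this split is $\{Y\cup W,\,X\cup Z\}$ and $Z\cup W\in\{A,\bar A\}$. Both $Y$ and $Z$ have order $k$. Applying (i) on the two sides of the split, we may assume that no split in $D'$ crosses $Y$ or $Z$. By (iii), none divides $Y$ or $Z$.

Let $h$ be the member at the $Y\cup W$ end of the split, and let $g$ be the member at the other end. A non-singleton branch of $h$ within $Y\cup W$ meets $Y$, by (ii), and therefore contains $Y$. So there is at most one such branch. Call it $H$ if it exists, and put $H=Y$ otherwise.

The set $H$ is tight, and $Y\subseteq H\subsetneq Y\cup W$. If $c(H)>k$, then Lemma 15 with $P=Y$ and $\bar Q=Y\cup W$ contradicts (iv) for $C=W$. Hence $c(H)=k$, and $H\parallel Y\cup W$.

Put $W_0=W\setminus H$, which is non-empty. Submodularity and Lemma 14(a) give
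$$c(W_0)\le c(W)+c(\bar H)-c(\bar Y)=c(W)\le k,$$
$$c(Z\cup W_0)=c(X\cup H)=c(X\cup Y)+c(H)-c(Y)=k.$$

We claim that $h$ is a flower. Suppose that it is prime. Then $H$ is a single branch, since otherwise $Y$ would give a split of $h$. We shall find $z\in Z$ with $c(\{z\})=k$ and $\{z\}\parallel W_0+z$.

If $Z=\{z\}$, this follows from Proposition 5. Otherwise, consider the flower given by (iii) for $C=Z$. List its branches cyclically as $P_1,\dots,P_n$, so that all proper intervals have order $k$, $Y\cup W\subseteq P_1$, and $Z=P_i\cup\dots\cup P_j$ with $2\le i<j\le n$. At least two branches lie outside $Z$, so after reversing the ordering if necessary we have $j<n$.

Write $P_i=\{z\}$ and $P_j=\{z'\}$. The sets $P_1\cup\dots\cup P_i$ and $Z\cup W_0$ have order $k$, as does their union $P_1\cup\dots\cup P_j$. So their intersection $W_0+z$ has order at most $k$. On the other hand, any set containing $z$ but not $z'$ rounds to a non-empty proper union of branches, and so has order at least $k$. Thus $\{z\}$ and $W_0+z$ are minimum cuts between terminals containing $\{z\}$ and $\{z'\}$, as required.

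Now apply Lemma 18 to the square $((X\cup Z)-z,\,H,\,W_0,\,\{z\})$. It gives a decomposition in $\mathcal R$ having a split with side $W_0+z\subseteq Z\cup W$. This contradicts (ii), and proves the claim.

The flower $h$ has $\bar c=k$, and $W_0$ is a union of its branches. Hence $c(W_0)\ge k$, and so $c(W)=k$. By submodularity, $c(X)\le2k-c(W)=k$.

With $t,q$ as in Lemma 14, part (b) of that lemma shows that $Y$, $X\cup Y$, $Y\cup W$ and $\bar Z$ are all minimum $(t,q)$-cuts. Therefore $(W,Z,X,Y)$ is also a square. Applying the preceding argument to this square shows that $g$ is a flower. It also gives a union $G$ of branches of $g$ with $Z\subseteq G\subsetneq X\cup Z$ and $c(G)=k$.

Delete from $D'$ the split between $g$ and $h$, and let $F$ be the member that replaces them. All its singletons are tight. A union of its branches that divides one side of the deleted split can be rounded so as not to divide the other side. The result is a non-empty proper union of branches of $g$ or of $h$. Hence $F$ has $\bar c=k$, and $g,h$ arise from it by a minimum split.

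By Lemma 14(a),
$$c(G\cup W_0)=c(G)+c(Z\cup W_0)-c(Z)=k.$$
So $G\cup W_0$ gives a minimum split of $F$ that crosses the deleted one.

Now apply Theorem 7(a) to the function of $F$. Its decomposition into $g$ and $h$ is standard in the sense of Example 1, and so contains $D^*$. By Lemma 19(c), $D^*$ is empty. Thus $F$ is a flower, and $D'$ properly contains a standard decomposition. Since $D'$ has flower members, it is not prime, so it is minimal standard. This is a contradiction.

**Case 2: no decomposition in $\mathcal R$ has a split of order $k$.**

Each decomposition in $\mathcal R$ is non-empty, so each of its flower members has $\bar c>k$. By (i) and (iii), every corner of $A$ and a split in $D$ that is tight of order $k$ is therefore a singleton.

Apply Lemma 13 to $A$ and any split in $D$. After complementing $A$ if necessary, we get a square $(X,Y,W,\{z\})$ with $A=W+z$, where $Y\cup W$ is a side of the chosen split. Let $\{z\}$ and $A$ be minimum $(q,p)$-cuts.

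Let $H\subseteq Y\cup W$ be inclusion-minimal among the sides of splits in $D$, and let it be a minimum $(u,v)$-cut. The member $h$ at its end has as branches $\bar H$ and the singletons of $H$. Since $c(H)>k$, the terminals $u,v$ contain the same side of $\{A,\bar A\}$.

Suppose that they contain $A$. Since $E-z\supseteq H$ belongs to $u$, we have $W\in u$. By Proposition 4(a), both $\bar A\cap H$ and $\bar A\setminus H$ have order at most $k$. One of them, say $P$, belongs to $p$. It is a minimum $(p,q)$-cut, and so is a singleton.

If $P=\bar A\setminus H$, then $P\supseteq X$, so $P=X$. The tight set $X+z$, which has order greater than $k$, is then partitioned into two sets of order $k$. This contradicts Proposition 4(c). So $P\subseteq H$, and Lemma 15 with $Q=\{z\}$ contradicts (iv) for $C=W$.

Hence $u$ and $v$ contain $\bar A$. By Proposition 4(a), $c(A\setminus H)\le k$. This corner lies between $\{z\}$ and $A$, so it is tight of order $k$ and equals $\{z\}$. Thus $W\subseteq H$. By submodularity, $H\setminus W=H\cap\bar A$ has order at most $c(H)$. It is therefore a minimum $(u,v)$-cut, parallel to $H$.

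The member $h$ is not a flower, because $c(W)\le k<c(\bar H)$. So it is prime, and $H\setminus W$ is a singleton $\{y\}$. Lemma 18, applied to the square $(\bar H-z,\,\{y\},\,W,\,\{z\})$, gives a decomposition in $\mathcal R$ containing $\{A,\bar A\}$. This contradicts (ii). ∎

To use Lemma 20 for standard decompositions, we need a split that cannot lie inside a flower.

**Lemma 21.** *A system that is neither prime nor a flower has a split of least order $k$ that is not a split of a flower member of any decomposition.*

**Proof.** Suppose first that some singleton $\{x\}$ is not a tight set of order $k$. Let $A$ be inclusion-minimal among the sides containing $x$ of splits of order $k$. If $A$ were a side of a split of a flower member, the branch containing $x$ would be a tight proper subset of $A$ of order $k$. This branch is not $\{x\}$, so it contradicts the choice of $A$.

Suppose now that every singleton is tight of order $k$. By Lemma 19(b), all sets of order $\bar c$ are tight. If $\bar c<k$, such a set would give a split of order less than $k$. So $\bar c=k$, and the splits of order $k$ are the minimum splits.

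The system is not a flower, so the decomposition $D^*$ of Theorem 7(a) is non-empty. By Lemma 19(c), its splits are crossed by no split of order $k$. But every split of a flower is crossed by another of the same order. Hence any split in $D^*$ will do. ∎

**Proof of Theorems 8, 9 and 10.** We first show, by induction on $|E|$, that every prime decomposition $D$ descends to any given greedy decomposition $D_0$. This is trivial for a prime system. Otherwise, let $\{A,\bar A\}$ be the first split used for $D_0$. By Lemma 20, $D$ descends to a prime decomposition with no split crossing $A$, and this must contain $\{A,\bar A\}$. Now apply induction to the two systems obtained by shrinking $A$ and $\bar A$.

Minimal standard decompositions exist. Indeed, prime decompositions are standard, and a standard decomposition with the fewest splits is minimal. Define a decomposition $D_1$ recursively. It is empty if the system is prime or a flower. Otherwise it consists of a split $\{A,\bar A\}$ given by Lemma 21, together with the decompositions so defined for the two shrunk systems.

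We claim that every minimal standard decomposition $D$ descends to $D_1$. For a prime or a flower, $D$ is empty. Otherwise, by Lemma 20, $D$ descends to a decomposition with no split crossing $A$. By the choice of $A$, this decomposition contains $\{A,\bar A\}$. Its two halves are minimal standard decompositions of the shrunk systems, and the claim follows by induction.

This proves Theorems 8 and 9. Theorem 10(a) follows by Lemmas 16 and 17. Shifts never increase weight, so $D_0$ and $D_1$ have least weight in their respective classes. This gives (c). Finally, a decomposition of least weight descends to $D_0$ or $D_1$ by shifts that all preserve the weight. Such shifts preserve the members up to isomorphism, which gives (b). ∎

## 6. Decomposition algorithms

The decompositions $D_0$ and $D_1$ are constructed without performing any slides. For the terminals of Example 2, both constructions are efficient. We assume that $f$ is rational-valued and given by an oracle, and we use the fact that submodular functions can be minimized in polynomial time [17].

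**Theorem 22.** *For the terminals of Example 2, a prime decomposition of least weight and a minimal standard decomposition of least weight can be found in time polynomial in $|E|$ and the encoding length of the values of $f$.*

**Proof.** Every member that arises again has terminals of the kind in Example 2, and at most $|E|$ splits are used. So it suffices to carry out one step of each construction.

For distinct elements $s,s',t,t'$ with $s,t\in U$, minimize $c$ over the sets containing $s,s'$ and avoiding $t,t'$. The minimum equals $\lambda(s,t)$ exactly when some such set is a minimum $(s,t)$-cut. Trying all quadruples finds a split of least order $k$, or shows that the system is prime. This yields $D_0$.

For $D_1$, follow Lemma 21. Whether a singleton is tight can be read from the values $\lambda(s,t)$. In the first case of that lemma, repeat the minimizations for pairs with $\lambda(s,t)=k$, with $x$ forced into the set. Compute the smallest minimizer each time, and keep a smallest set of order $k$ so obtained.

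In the second case, compute $D^*$ in polynomial time [2, Section 6]; see [18] for a faster method. If $D^*$ is empty, the system is a flower. Otherwise take any of its splits. ∎

We make no complexity claim for general sets of tangles.
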